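# On sharp burn-in bounds in MCMC setups via return probabilities of a single atom

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the total variation distance to stationarity of an ergodic Markov chain started in an atom. The only data used are the stationary mass $p$ of the atom and an upper bound $p+\varphi_n$ on the probability of being in the atom again after $n$ steps. No reversibility, drift or return time condition is assumed. For every positive log-convex sequence $\varphi$ decreasing from $\varphi_0=1-p$ to zero, we find the worst possible distance at every time, up to a factor of 7. For $\varphi_n=Mr^{-n}$ the distance is at most $e\rho^{-n}$, where $\rho$ solves a quadratic equation. If $M\le 1-p$, this rate is optimal, and we also find the exact leading constant of the worst case. If $M\ge1$ and $p\le1/2$, we find the optimal value of $\rho-1$ up to a factor $1+O(1/\log(1/p))$, uniformly in $M$ and $r$.

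**Keywords:** convergence diagnosis, Markov Chain Monte Carlo, atom, renewal sequence, Kendall's theorem, geometric sum.

## 1. Introduction

An MCMC (*Markov Chain Monte Carlo*) simulation does not start from its target distribution $\pi$. Its user therefore has to choose a number of steps $n_{\rm stat}$ after which the law of the chain is close to $\pi$. On a large state space this law is hard to observe, while visits to one fixed set are easy to count. It is natural to ask what the probabilities of such visits say about the whole law.

Romaniuk (2007, Lemmas 4 and 5) gave an answer for a finite chain with an *atom* $\mathcal A$. Write $p=\pi(\mathcal A)$ and $u_n=\Pr_{\mathcal A}(X_n\in\mathcal A)$. His bound on the total variation distance needs three inputs: the estimate $|u_n-p|\le Mr^{-n}$, a geometric bound for the return time to $\mathcal A$, and a geometric bound for the first entrance into $\mathcal A$.

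Most quantitative work keeps the bounds on the return and entrance times, and derives the convergence of $u_n$ from them. This needs strong aperiodicity, or reversibility with a nonnegative spectrum (see Meyn and Tweedie, 1994; Baxendale, 2005; Bednorz, 2013; Jerison, 2019). The opposite implication is classical in qualitative form: geometric convergence of $u_n$ forces geometric ergodicity (Kendall, 1959; Vere-Jones, 1962; Meyn and Tweedie, 2009, Chapter 15). To our knowledge, its optimal quantitative form has not been determined.

The closest quantitative results concern the hitting time from stationarity. It is bounded through a spectral gap of the whole chain in Aldous and Fill (2002) and Kulik (2013). It is a geometric sum when $u_n$ is monotone (Brown, 1999; Fill and Lyzinski, 2014), and it is dominated by a geometric sum of strong stationary times (Daly, 2019).

In this paper we keep only the upper half of the first input,
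$$u_n\le p+Mr^{-n}\qquad(n\ge1),\tag{1}$$
where $M>0$ and $r>1$. We prove that on a general state space (1) implies $\|P^n(x,\cdot)-\pi\|\le e\rho^{-n}$ for $x\in\mathcal A$, where $\rho$ is the unique solution in $(1,r)$ of
$$(\rho-1)\Big(1-p+\frac{M\rho}{r-\rho}\Big)=p .\tag{2}$$

The method has three features. Firstly, it needs *fewer assumptions*: bounds on the return time and, for countable chains, on the entrance time become conclusions. Secondly, it is *sharp* for a start in the atom. For $M\le1-p$ we obtain the exact rate and leading constant of the worst case (Theorem 2). For $M\ge1$ and $p\le 1/2$ we obtain a rate that is asymptotically optimal as $p\to0$ (Theorem 3). Thirdly, it is *not restricted to geometric decay*. For log-convex bounds it gives the worst case within a factor of 7 at every time (Theorem 1). For polynomial and stretched exponential bounds with $M\le1-p$ it gives the exact asymptotics (Theorem 4).

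Section 2 collects the notation and the known results that we use. Sections 3.1 and 3.2 introduce a comparison variable and relate it to the chain. The theorems are proved in Sections 3.3–3.6. Section 4 gives a numerical illustration, and Section 5 states what remains open.

## 2. Basic definitions and theorems

Let $(X_n)_{n\ge0}$ be a Markov chain with kernel $P$ on a space $\mathcal X$ with a countably generated $\sigma$-field. We always assume that it is *ergodic*, that is, aperiodic and positive Harris recurrent, with stationary law $\pi$. We put $\|\mu-\mu'\|=\sup_{\mathcal B}|\mu(\mathcal B)-\mu'(\mathcal B)|$. On a finite space this is half of the sum estimated in Romaniuk (2007).

**Definition 1.** *A set $\mathcal A$ is an* atom *if $P(x,\cdot)$ is the same for all $x\in\mathcal A$.*

Fix an atom with $p=\pi(\mathcal A)\in(0,1)$, and put $q=1-p$. Let $\tau=\min\{n\ge0:X_n\in\mathcal A\}$ and $T=\min\{n\ge1:X_n\in\mathcal A\}$. Besides $u_n$, we use
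$$c_n=\Pr\nolimits_{\mathcal A}(T>n),\qquad H_n=\Pr\nolimits_\pi(\tau\ge n),\qquad d_n=\sup_{x\in\mathcal A}\|P^n(x,\cdot)-\pi\| .$$
Let $\nu_i(\mathcal B)=\Pr_{\mathcal A}(X_i\in\mathcal B,\,T\ge i)$, a measure of mass $c_{i-1}$. The cycle formula and the last exit decomposition (Meyn and Tweedie, 2009, Chapters 10 and 13) read
$$\pi=p\sum_{i\ge1}\nu_i,\qquad P^n(x,\cdot)=\sum_{i=1}^nu_{n-i}\,\nu_i\quad(x\in\mathcal A,\ n\ge1).\tag{3}$$
They imply, for $n\ge0$,
$$\Pr\nolimits_\pi(\tau=n)=pc_n,\qquad \sum_{k=0}^nu_kc_{n-k}=1 .\tag{4}$$

**Definition 2.** *An* envelope *is a non-increasing sequence $\varphi$ with $\varphi_0=q$ and $\varphi_n\to0$. The class $\mathcal C(p,\varphi)$ consists of all ergodic chains with an atom of mass $p$ such that*
$$u_n\le p+\varphi_n\qquad(n\ge0).\tag{5}$$
*The* worst distance *$W_n$ is the supremum of $d_n$ over this class, and $n_{\rm stat}(\varepsilon)=\min\{n\ge1:W_n\le\varepsilon\}$.*

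We write $\Phi(z)=\sum_n\varphi_nz^n$, and $v(z)=\sum_nv_nz^n$ for other sequences. A positive sequence is *log-convex* if $v_{n+1}/v_n$ is non-decreasing.

**Definition 3.** *A sequence $v$ is a* renewal sequence *if $v(z)=1/(1-b(z))$, where $b_0=0$, $b_n\ge0$ and $\sum_nb_n\le1$.*

If such a sequence tends to $p>0$, then $b$ is an aperiodic probability law with mean $1/p$. We use two further known results.

**(K)** A bounded log-convex sequence with $v_0=1$ is a renewal sequence (Kaluza, 1928; Kingman, 1972).

**(S)** Let $\xi_i\ge0$ be iid and subexponential, and let $N$ be an independent geometric variable. Then $\Pr(\xi_1+\dots+\xi_N>t)\sim\mathbb EN\,\Pr(\xi_1>t)$ as $t\to\infty$. Tails asymptotically proportional to $t^{-\alpha}$ with $\alpha>0$, or to $\exp(-\kappa t^\alpha)$ with $\kappa>0$ and $0<\alpha<1$, are subexponential (Foss, Korshunov and Zachary, 2013, Chapter 3).

## 3. Proposed method of diagnosis

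### 3.1. Introducing the comparison variable

Given an envelope, take independent integer variables $N,\xi_1,\xi_2,\dots$ and put
$$S=\xi_1+\dots+\xi_N,\qquad \Pr(N=k)=pq^k,\qquad \Pr(\xi_i>k)=\varphi_k/q\qquad(k\ge0).\tag{6}$$
This is the sum in Brown's representation, with the envelope in place of $u_k-p$. Let
$$a_n=\Pr(S=n),\qquad h_n=\Pr(S\ge n),\qquad g_j=\varphi_{j-1}-\varphi_j\quad(j\ge1).$$
The numbers $h_n$ can be computed from $h_n=1$ for $n\le0$ and $h_n=\sum_{j\ge1}g_jh_{n-j}$ for $n\ge1$.

We have $g(z)=q+(z-1)\Phi(z)$, so $a(z)=p/(1-g(z))=p/(p+(1-z)\Phi(z))$. Comparing coefficients gives
$$\sum_{k=0}^n(p+\varphi_k)a_{n-k}=p\qquad(n\ge0),\tag{7}$$
or equivalently
$$p\,h_n=\sum_{k<n}\varphi_ka_{n-1-k}\qquad(n\ge1).\tag{8}$$
Sums over $k<n$ always start at $k=0$.

The first lemma is a form of a theorem of Shanthikumar (1988); see also Yu (2011). We include a proof for completeness.

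**Lemma 1.** *If $\varphi$ is log-convex, then so is $(h_n)_{n\ge0}$.*

*Proof.* Put $x_n=h_{n+1}/h_n$. By (8), $\mu_n(k)=\varphi_ka_{n-1-k}/(ph_n)$ is a probability law on $\{0,\dots,n-1\}$. Using (8) at $n+1$ and $a_n=h_n-h_{n+1}$, we get
$$x_n=q+p\sum_{k<n}\frac{\varphi_{k+1}}{\varphi_k}\,\mu_n(k)\qquad(n\ge1).$$
In particular $x_1\ge q=x_0$. Suppose that $x_0\le\dots\le x_n$. For $1\le i\le n$ we have
$$a_i=x_{i-1}h_{i-1}(1-x_i)\le x_na_{i-1}.$$
Hence $\mu_{n+1}(k)\le\mu_n(k)$ for $k<n$. So $\mu_{n+1}$ arises from $\mu_n$ by moving mass to $k=n$, where the ratio $\varphi_{k+1}/\varphi_k$ is largest. Thus $x_{n+1}\ge x_n$. ■

### 3.2. Comparison with the initial chain

For $n\ge1$ put
$$D_n=\sum_{k<n}(u_k-p)_+\,c_{n-1-k},\qquad B_n=\sum_{k<n}\varphi_k\,c_{n-1-k},\tag{9}$$
and let $D_n=1$ for $n\le0$. Under (5) we have $D_n\le B_n$ for $n\ge1$.

The next lemma is the usual regenerative estimate, which also underlies Lemma 4 of Romaniuk (2007), together with its case of equality. The term $k=0$ is needed. It is present in formula (35) of that paper, although absent from its formula (28).

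**Lemma 2.** *The sequence $D_n$ is non-increasing. For all $n\ge0$ and $x\in\mathcal X$,*
$$d_n\le D_n,\qquad \|P^n(x,\cdot)-\pi\|\le\mathbb E_xD_{n-\tau}.$$
*Every renewal sequence with limit $p$ is the sequence $u$ of a countable ergodic chain with an atom of mass $p$, for which $d_n=D_n$ for all $n\ge1$.*

*Proof.* For $x\in\mathcal A$ and $n\ge1$, (3) gives
$$P^n(x,\mathcal B)-\pi(\mathcal B)\le\sum_{i=1}^n(u_{n-i}-p)_+c_{i-1}=D_n .$$
Applying this to $\mathcal B$ and its complement gives $d_n\le D_n$. The bound for general $x$ follows from the Strong Markov Property at $\tau$.

Given a renewal sequence with increment law $b$, take the states $(i,l)$ with $1\le i\le l$ and $b_l>0$. From $(i,l)$ with $i<l$ move to $(i+1,l)$. From $(l,l)$ move to $(1,l')$ with probability $b_{l'}$. This chain is ergodic, with $\pi(i,l)=pb_l$. The states $(l,l)$ form an atom of mass $p$ with return law $b$.

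After $n\ge1$ steps from the atom, the state $(i,l)$ has probability $u_{n-i}b_l$ if $i\le n$, and zero otherwise. Summing the positive parts of the differences from $\pi$ gives $d_n=D_n$. The distance to stationarity never increases, and $D_n$ depends only on $u$. Hence $D_n$ is non-increasing for every chain. ■

In particular, $W_n$ is the supremum of $D_n$ over $\mathcal C(p,\varphi)$ for $n\ge1$, and it is non-increasing.

The unknown sequence $c$ still occurs in (9). It cannot be bounded term by term by $a/p$, except in the case of equality, because both sequences have sum $1/p$. We compare partial sums instead.

**Lemma 3.** *For a chain in $\mathcal C(p,\varphi)$ we have $H_n\le h_n$ for all $n$. For $0\le m<n$,*
$$(n-m)D_n\le\sum_{j=m+1}^nD_j\le\sum_{j=m+1}^nh_j+Q_n,\qquad Q_n=\frac1p\sum_{k<n}\varphi_kh_{n-k}.\tag{10}$$
*If $p+\varphi$ is a renewal sequence, in particular if $\varphi$ is log-convex, then some chain in the class has $u=p+\varphi$ and $d_n=h_n$ for all $n\ge1$.*

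*Proof.* By (4) and (5), $\sum_{k=0}^n(p+\varphi_k)c_{n-k}\ge1$ for every $n$. Convolve this inequality with the nonnegative sequence $a$ and use (7). The result is $p\sum_{k\le n}c_k\ge\sum_{k\le n}a_k$, that is, $H_{n+1}\le h_{n+1}$.

Summing (9) and (8) gives
$$\sum_{j=1}^nB_j=\frac1p\sum_{k<n}\varphi_k(1-H_{n-k}),\qquad \sum_{j=1}^nh_j=\frac1p\sum_{k<n}\varphi_k(1-h_{n-k}).$$
Therefore
$$R_n:=\sum_{j=1}^n(B_j-h_j)=\frac1p\sum_{k<n}\varphi_k(h_{n-k}-H_{n-k})\in[0,Q_n].$$
Hence $\sum_{j=m+1}^n(D_j-h_j)\le R_n-R_m\le Q_n$. With the monotonicity of $D$, this is (10).

If $\varphi$ is log-convex, so is $p+\varphi$, and (K) applies. Whenever $p+\varphi$ is a renewal sequence, take the chain of Lemma 2 with $u=p+\varphi$. Then (4) and (7) give $c=a/p$, and (8) gives $d_n=D_n=B_n=h_n$. ■

### 3.3. Finding $n_{\rm stat}$ for a general envelope

**Theorem 1.** *Consider a chain in $\mathcal C(p,\varphi)$.*

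*(a) If $\sum_k\varphi_k<\infty$, then for $n\ge1$*
$$\sum_{j\ge n}d_j\le\sum_{j\ge n}D_j\le\sum_{j\ge n}h_j .\tag{11}$$
*If $\varphi$ is also log-convex, one chain in the class attains equality for all $n$.*

*(b) If $\rho>1$ and $(\rho-1)\Phi(\rho)\le p$, then for all $n\ge0$ and $x\in\mathcal X$*
$$d_n\le D_n\le e\rho^{-n},\qquad H_n\le\rho^{-n},\qquad \Pr\nolimits_{\mathcal A}(T\ge n)\le\frac eq\,\rho^{-n},\tag{12}$$
$$\begin{aligned}\|P^n(x,\cdot)-\pi\|&\le e\,\mathbb E_x\min\{1,\rho^{\tau-n}\},\\ \int\|P^n(y,\cdot)-\pi\|\,\pi(dy)&\le e\big(1+n(1-\rho^{-1})\big)\rho^{-n}.\end{aligned}\tag{13}$$

*(c) If $\varphi$ is log-convex, then $h_n\le W_n\le7h_n$ for all $n\ge1$.*

*Proof.* (a) By dominated convergence $Q_n\to0$. Let $n\to\infty$ in the second inequality of (10). The case of equality is given by Lemma 3.

(b) We have $g(\rho)\le1$, so the recursion for $h$ gives $h_n\le\rho^{-n}$ by induction. This is Lundberg's inequality (see Asmussen and Albrecher, 2010). By Lemma 3 it also bounds $H_n$.

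Put $\gamma=1/\rho$. By (11), and since $D_j=1\le\gamma^j$ for $j\le0$, we have $\sum_{j\ge i}D_j\le\gamma^i/(1-\gamma)$ for every integer $i$. We pass to single terms by the averaging that is used to derive tail bounds from convex order (compare Bentkus, 2004). With $\ell=\lfloor1/(1-\gamma)\rfloor$, monotonicity gives
$$D_n\le\frac1\ell\sum_{j>n-\ell}D_j\le\frac{\gamma^n}{\ell(1-\gamma)\gamma^{\ell-1}} .$$
The function $t(1-t)^{\ell-1}$ increases on $[0,1/\ell]$, and $1/(\ell+1)<1-\gamma\le1/\ell$. So the last denominator is at least $(\ell/(\ell+1))^\ell\ge1/e$, and $D_n\le e\rho^{-n}$. The term $k=0$ in (9) gives $qc_{n-1}\le D_n$ for $n\geq1$, which completes (12).

The first bound in (13) follows from Lemma 2. The second follows from the first, because
$$\mathbb E_\pi\min\{1,\rho^{\tau-n}\}=\rho^{-n}+\sum_{k=1}^n(1-\rho^{-1})\rho^{k-n}H_k .$$

(c) The lower bound is in Lemma 3. If $h_n\ge1/3$, then $D_n\le1\le3h_n$. Otherwise let $m$ be the largest index with $h_m>3h_n$. Then $0\le m<n$, and we put $\ell=n-m$. By Lemma 1, $h$ is log-convex and hence convex, so
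$$\sum_{j=m+1}^nh_j\le\ell\,\frac{h_{m+1}+h_n}2\le2\ell h_n .$$
Write $pQ_n=\Sigma_1+\Sigma_2$, where
$$\Sigma_1=\sum_{j=1}^m\varphi_{n-j}h_j,\qquad \Sigma_2=\sum_{k<\ell}\varphi_kh_{n-k}.$$

For $1\le j\le m$, log-convexity gives $h_{j-1}/h_j\ge(h_m/h_n)^{1/\ell}\ge3^{1/\ell}\ge1+1/\ell$. Thus $h_j\le\ell a_{j-1}$, and (8) gives $\Sigma_1\le p\ell h_n$.

Let $Z=\sum_{k<\ell}\varphi_k$. The sequences $\varphi_k$ and $h_{n-k}$ are monotone in opposite directions. Chebyshev's sum inequality therefore gives $\Sigma_2\le2Zh_n$. Now sum (8) over the indices $m+1,\dots,n$, keeping only the terms $a_i$ with $i\ge m$:
$$2p\ell h_n\ge p\sum_{j=m+1}^nh_j\ge\sum_{k<\ell}\varphi_k(h_m-h_{n-k})\ge3Zh_n-\Sigma_2\ge Zh_n .$$
So $Z\le2p\ell$ and $\Sigma_2\le4p\ell h_n$. Hence $Q_n\le5\ell h_n$, and (10) gives $D_n\le7h_n$. ■

### 3.4. Finding $n_{\rm stat}$ for a geometric envelope

Since $u_n\le1$, condition (1) is the same as (5) with $\varphi_n=\min\{q,Mr^{-n}\}$ for $n\ge1$. In the next theorem, $h_n$ and $W_n$ refer to this envelope.

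**Theorem 2.** *Let $\rho\in(1,r)$ solve (2).*

*(a) Every ergodic chain satisfying (1) satisfies (12) and (13).*

*(b) Let $0<M\le q$, and put $\beta=\rho(q-M)/r$ and $w=(q-\beta)/(\rho^{-1}-\beta)$. Then $0\le\beta<\rho^{-1}$ and $0<w<1$. For $n\ge1$,*
$$h_n=w\rho^{-n}+(1-w)\beta^n,\qquad h_n\le W_n\le7h_n .\tag{14}$$
*For fixed $p,M,r$ and $n\to\infty$,*
$$W_n=w\rho^{-n}\Big(1+O\Big(\frac{\log n}n\Big)\Big).\tag{15}$$
*In particular, for all small $\varepsilon$, $n_{\rm stat}(\varepsilon)$ differs by at most one from $\lceil\log(w/\varepsilon)/\log\rho\rceil$. These statements remain true if the class is defined by the two-sided condition $|u_n-p|\le Mr^{-n}$, $n\ge1$.*

*Proof.* (a) We have $\Phi(\rho)\le q+M\rho/(r-\rho)$, so Theorem 1(b) applies.

(b) Now $\varphi$ is log-convex, $\Phi(z)=(q-(q-M)z/r)/(1-z/r)$, and $(\rho-1)\Phi(\rho)=p$. Put $\gamma=1/\rho$. From (2) we get $(\rho-1)q<p$, so $q<\gamma$. Also $0\le\beta\le q-M<q$. Hence $0<w<1$.

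The polynomial $(1-z/r)(p+(1-z)\Phi(z))$ has degree at most two. It has constant term 1, coefficient $\gamma\beta$ at $z^2$, and a root at $\rho$. It therefore equals $(1-\gamma z)(1-\beta z)$. By (8) and $w\gamma+(1-w)\beta=q$,
$$\sum_{n\ge0}h_{n+1}z^n=\frac{q-\gamma\beta z}{(1-\gamma z)(1-\beta z)}=\frac{w\gamma}{1-\gamma z}+\frac{(1-w)\beta}{1-\beta z}.$$
With Theorem 1(c), this proves (14). The chain that gives the lower bound has $u_n=p+Mr^{-n}$ for $n\ge1$, so it satisfies the two-sided condition.

It remains to prove the upper bound in (15). We show that a chain either stays close to the envelope or converges at a better rate. Put $\psi_k=p+\varphi_k-u_k\ge0$. By (4), $\sum_{k<j}(u_k-p)c_{j-1-k}=H_j$, and so
$$B_j=H_j+\sum_{k<j}\psi_kc_{j-1-k}\qquad(j\ge1).\tag{16}$$
Fix $n$. Let $\Psi(t)=\sum_{k<n}\psi_kt^k$ and $\eta=\Psi(\rho)$. From (16), Lemma 3 and the last bound in (12),
$$D_n\le h_n+\frac eq\,\eta\,\rho^{-n}.\tag{17}$$

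We claim that for $\rho<s<r$,
$$\Lambda:=p-(s-1)(\Phi(s)-\eta)>0\quad\Longrightarrow\quad c(s)\le1/\Lambda .\tag{18}$$
Take $1<t<\rho$ and $K>1$, and put $\omega_j=\min\{s^j,Kt^j\}$. Then $\omega_0=1$ and $t^k\le\omega_{j+k}/\omega_j\le s^k$. The sum $V=\sum_jc_j\omega_j$ is finite by (12). Multiply (16) at index $j+1$ by $\omega_j$ and sum over $j\ge0$:
$$\sum_j\omega_jH_{j+1}+V\Psi(t)\le V\Phi(s).$$
Since $\omega_{j+1}-\omega_j\le(s-1)\omega_j$, we also have
$$\sum_j\omega_jH_{j+1}=p\sum_ic_i\sum_{j<i}\omega_j\ge\frac{pV-1}{s-1}.$$
Together these give $V\,[\,p-(s-1)(\Phi(s)-\Psi(t))\,]\le1$. The bracket is positive for $t$ close to $\rho$. Letting $K\to\infty$ and then $t\uparrow\rho$ proves (18).

Choose $s=\rho\,n^{2/n}$, which is below $(\rho+r)/2$ for large $n$. Since $\Phi$ is smooth near $\rho$,
$$\eta_n:=\frac{(s-1)\Phi(s)-p+1/n}{s-1}=O\Big(\frac{\log n}n\Big).$$
If $\eta\le\eta_n$, then (17) gives $D_n\le h_n+O(\rho^{-n}n^{-1}\log n)$. If $\eta>\eta_n$, then (18) gives $c(s)\le n$, and
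$$D_n\le B_n\le s^{1-n}\Phi(s)c(s)=O(\rho^{-n}/n).$$
All constants depend only on $p,M,r$, so (15) follows. Taking logarithms gives the statement about $n_{\rm stat}$. ■

**Remark 1.** Theorem 2(a) removes the return time assumption (36) from Lemma 5 of Romaniuk (2007). Suppose that its entrance assumption (37) is kept, so that $\Pr_x(\tau=n)\le M_3r_3^{-n}$ for some $x\notin\mathcal A$. Then (13) gives
$$\|P^n(x,\cdot)-\pi\|\le\frac{eM_3\,s^{1-n}}{r_3-s}\qquad(1<s\le\rho,\ s<r_3).$$
If $\pi(\{x\})>0$, that assumption may be dropped too: divide the second bound in (13) by $\pi(\{x\})$.

**Remark 2.** Restricting the class to finite chains does not change (14) or (15). By (14), the extremal return law, whose tail is $c=a/p$, is a mixture of two geometric laws. For a given $n$, let the state record the component used by the current tour, the position in the tour capped at $n+1$, and whether the tour ends at this step. This is a finite chain with the same sequence $u$. Position $n+1$ cannot be reached in $n$ steps from the atom, and its stationary probability is $h_n$.

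**Remark 3.** Let $\mathcal A$ be only a renewal set, that is, $P(x,\cdot)\ge\epsilon\nu(\cdot)$ on $\mathcal A$, with $0<\epsilon<1$ and $\pi(\mathcal A)>0$. The split chain of Nummelin (1978) has an atom with $p=\epsilon\pi(\mathcal A)$ and $u_n=\epsilon\,\nu P^{n-1}(\mathcal A)$ for $n\ge1$. Our upper bounds apply to it with these data. They pass to the initial chain, because projection does not increase total variation.

**Remark 4.** If $P$ has norm at most $\lambda\in(0,1)$ on the centred functions in $L^2(\pi)$, then (1) holds with $M=q$ and $r=1/\lambda$. In this case Lemma 3 and (14) give the familiar spectral estimate $\Pr_\pi(\tau>n)\le q(1-p(1-\lambda))^n$. For an atom, this estimate thus needs only the inequalities $u_n\le p+q\lambda^n$, and no information on the rest of the spectrum.

### 3.5. The case of a large constant $M$

For large $M$ the envelope $\min\{q,Mr^{-n}\}$ is flat at first, and no chain in the class can follow it. Both the upper bound and the extremal example have to be changed. Put
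$$L=\log\frac1p,\qquad m=\frac{\log(M/p)}{\log r},\qquad \alpha=\frac Lm,\qquad \Delta=1-e^{-\alpha}.\tag{19}$$

**Theorem 3.** *Let $p\le1/2$, $M\ge1$ and $r>1$. Put*
$$\rho_-=1+\frac{p\Delta}{1/q+50/L},\qquad \rho_+=1+\frac{p\Delta\,(1+14/L)}{q^2}.$$

*(a) Every ergodic chain satisfying (1) satisfies (12) and (13) with $\rho=\rho_-$.*

*(b) There is a countable ergodic chain with an atom of mass $p$ such that $0\le u_n-p\le Mr^{-n}$ for all $n$, and $\limsup_nd_n^{1/n}\ge1/\rho_+$.*

*Let $\rho_*$ be the supremum of those $\rho$ for which (1) forces $d_n=O(\rho^{-n})$. Then $\rho_-\le\rho_*\le\rho_+$. Hence $\rho_*-1=p\Delta\,(1+O(1/L))$ as $p\to0$, uniformly in $M\ge1$ and $r>1$.*

*Proof.* We have $Mr^{-m}=p=e^{-\alpha m}$ and $\log r\ge\alpha$. Therefore
$$Mr^{-n}\ge e^{-\alpha n}\ \text{ for }n\le m,\qquad Mr^{-n}\le e^{-\alpha n}\ \text{ for }n\ge m.\tag{20}$$

(a) We use the standard inequality $u_n^j\le u_{jn}$. For $n\ge1$ and $j=\lceil m/n\rceil$, it gives $u_n\le(2p)^{1/j}\le(2p)^{n/(m+n)}$. So (5) holds with the envelope
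$$\varphi_n=\min\{q,\ (2p)^{n/(m+n)},\ Mr^{-n}\}.$$

Let $n\le m$. Put $x=n/m$, $t=\alpha n=Lx$ and $v=(L-\log2)x/(1+x)$. Then
$$0\le t-v=\frac{Lx^2+x\log2}{1+x}\le\frac{t^2+t}L,\qquad v\ge\frac{t-\log2}2 .$$
With $f(t)=(t^2+t)e^{-t/2}$, it follows that
$$\varphi_n\le e^{-v}\le e^{-t}+(t-v)e^{-v}\le e^{-\alpha n}+\frac{\sqrt2}Lf(\alpha n).$$
For $n>m$, (20) gives $\varphi_n\le e^{-\alpha n}$.

The function $f$ is unimodal on $[0,\infty)$, with integral 20 and maximum below 3. As $\Delta\le\min\{1,\alpha\}$, we get $\sum_nf(\alpha n)\le20/\alpha+3\le23/\Delta$. Next, $\rho_-\le1+p\Delta$. This gives $1-\rho_-e^{-\alpha}\ge q\Delta$, and $\rho_-^n\le e^{pL}\le e^{1/e}$ for $n\le m$. Hence
$$\Phi(\rho_-)\le\frac1{q\Delta}+\frac{23\sqrt2\,e^{1/e}}{L\Delta}\le\frac{1/q+50/L}\Delta=\frac p{\rho_--1},$$
and Theorem 1(b) applies.

(b) We take the sequence $p+q\lambda^n$ of a two-state chain and cut its excess over $p$ down to zero by time $\lfloor m\rfloor+1$. The cut must be smooth enough to preserve the renewal property. Put
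$$\kappa=\frac{L+14}m,\quad\lambda=e^{-\kappa},\quad\delta=1-\lambda,\quad\ell=1+\lfloor1/\kappa\rfloor,\quad J=\lfloor m\rfloor+1-2(\ell-1).$$
Then
$$\kappa(\ell-1)\le1,\qquad 1/\ell\le\min\{1,\kappa\}\le2\delta,\qquad \kappa J\ge L+12.\tag{21}$$
In particular $J\ge1$. Let $\sigma(z)=(1+z+\dots+z^{\ell-1})/\ell$ and $\eta=\lambda^J\sigma(1/\lambda)^{-2}\le\lambda^J$. The formula $\mathbb E(\lambda z)^Y=\eta z^J\sigma(z)^2$ defines the law of an integer variable $Y$ with $J\le Y\le\lfloor m\rfloor+1$. Take the envelope
$$\varphi_n=q\lambda^n\Pr(Y>n),\qquad \Phi(z)=\frac{q\,(1-\eta z^J\sigma(z)^2)}{1-\lambda z}.$$
It vanishes for $n>m$. Since $\lambda\le e^{-\alpha}$, (20) gives $\varphi_n\le Mr^{-n}$ for all $n$.

We show that $u=p+\varphi$ is a renewal sequence. If $J=1$, then $\kappa>1$, $\ell=1$ and $Y=1$. So $u_n=p$ for $n\ge1$, which corresponds to a geometric return time. Assume now that $J\ge2$. Define
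$$F(z)=q\eta z^J(1-z)\sigma(z)^2,\qquad G(z)=(1-z+q\delta z)F(z),\qquad y(z)=\frac1{1-(1-p\delta)z-F(z)} .$$
As formal power series, $1/u(z)=(1-z)(1-\lambda z)\,y(z)$. We also have the identity
$$(1-z)(1-\lambda z)=(1-(1-p\delta)z)(1-(1-q\delta)z)-pq\delta^2z^2 .$$
It yields
$$b(z):=1-\frac1{u(z)}=(1-q\delta)z+\big(pq\delta^2z^2-G(z)\big)\,y(z).\tag{22}$$

The powers occurring in $F$ lie in $[J,J+2\ell-1]$, and those in $G$ lie in $[J,J+2\ell]$. Let $|\cdot|_1$ denote the sum of the absolute values of the coefficients. From $(1-z)\sigma(z)=(1-z^\ell)/\ell$ and (21),
$$|F|_1\le\frac{2q\eta}\ell\le4q\eta\delta,\qquad |G|_1\le\frac{4q\eta}{\ell^2}+\delta|F|_1\le20q\eta\delta^2 .$$
Put $\theta=\lambda^{6p/5}$ and $\Gamma=\theta^{-(J+2\ell-2)}$. By concavity, $\theta\le1-6p\delta/5$. Using (21), $p\le1/2$ and $pL\le1/e$, we get
$$\log(\eta\Gamma)\le-\Big(1-\frac{6p}5\Big)(L+12)+\frac{12p}5\le-L-3.1 .$$
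Thus $20\eta\Gamma\le p$.

We have $y_0=1$, and we set $y_i=0$ for $i<0$. We claim that $y_n\ge\theta y_{n-1}>0$ for $n\ge1$. If this holds for all smaller indices, then $y_{n-j}\le\Gamma y_{n-1}$ for $1\le j\le J+2\ell-1$. Hence
$$y_n\ge(1-p\delta-\Gamma|F|_1)\,y_{n-1}\ge(1-6p\delta/5)\,y_{n-1}\ge\theta y_{n-1},$$
which proves the claim. It follows that $y_{n-j}\le\Gamma y_{n-2}$ for $n\ge2$ and $2\le j\le J+2\ell$. By (22), $b_0=0$, $b_1=1-q\delta>0$, and
$$b_n\ge q\delta^2(p-20\eta\Gamma)\,y_{n-2}\ge0\qquad(n\ge2).$$
So $0\le b_n\le u_n\le1$, and letting $z\uparrow1$ in $b(z)=1-1/u(z)$ gives $\sum_nb_n=1$. Thus $u$ is a renewal sequence.

Lemma 3 now provides a chain with $d_n=h_n$. As $\Phi$ is a polynomial with nonnegative coefficients, some $s>1$ solves $(s-1)\Phi(s)=p$. Then $g(s)=1$ and $\mathbb Es^S=p\sum_kg(s)^k=\infty$. Hence $\limsup_nh_n^{1/n}\ge1/s$.

Finally, $\Phi(s)\ge\Phi(1)=q(1-\eta)/\delta\ge q^2/\delta$. By concavity, $\delta=1-e^{-\alpha(1+14/L)}\le(1+14/L)\Delta$. Therefore $s\le\rho_+$. ■

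For example, let $M=1/p$, with $p$ small and $r$ close to 1. Equation (2) gives $\rho-1\approx p^2(r-1)$, while Theorem 3 gives $\rho_*-1\approx p(r-1)/2$.

### 3.6. The case of slower decay

**Theorem 4.** *For $n\ge1$, let $\varphi_n=\min\{q,M(n+1)^{-\alpha}\}$ with $\alpha>0$, or $\varphi_n=\min\{q,M\exp(-\kappa n^\alpha)\}$ with $\kappa>0$ and $0<\alpha<1$. For every $M>0$ we have $\limsup_npW_n/\varphi_n\le1$. If $M\le q$, then $W_n\sim\varphi_n/p$.*

*Proof.* Since $\mathbb EN=q/p$, result (S) gives $h_n\sim\varphi_n/p$. Hence $Q_n=O\big(\sum_{k\le n/2}\varphi_k\varphi_{n-k}\big)$.

In the polynomial case this is $O(\varphi_n\sum_{k\le n}\varphi_k)=o(n\varphi_n)$. Apply (10) with $m=\lfloor(1-\varepsilon)n\rfloor$, where $0<\varepsilon<1$. It gives $\limsup_nW_n/h_n\le(1-\varepsilon)^{-\alpha}$, and we let $\varepsilon\to0$.

In the second case, $n^\alpha-(n-k)^\alpha\le\alpha k^\alpha$ for $k\le n/2$. So
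$$Q_n=O\Big(\varphi_n\sum_ke^{-\kappa(1-\alpha)k^\alpha}\Big)=O(\varphi_n).$$
Apply (10) with $m=n-\ell$ for fixed $\ell$. Since $h_{n-\ell}\sim h_n$, it gives $\limsup_nW_n/h_n\le1+O(1/\ell)$, and we let $\ell\to\infty$.

If $M\le q$, both envelopes are log-convex, so $W_n\ge h_n$. ■

For one fixed return law with regular tails, relations of this kind between $u_n-p$ and $H_n$ are classical (see Rogozin, 1973; Isola, 2003). Theorem 4 is uniform over the class and assumes no regularity of the return law. Its extremal chains have $u_n\ge p$ for all $n$. So the lower half of the condition $|u_n-p|\le Mr^{-n}$, unlike the upper half, implies no geometric rate.

## 4. Example of application

Romaniuk (2007, Section 4) fitted the constants $M$ and $r$ for two states of an eight-state Metropolis–Hastings sampler. We take these values as valid in (1), and discard the four other constants fitted there for each state. In both cases $M\le q$, so Theorem 2(b) applies.

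Table 1 gives ranges for $n_{\rm stat}(\varepsilon)$. The lower end is the first $n$ with $h_n\le\varepsilon$. The upper end comes from
$$W_n\le\frac1\ell\sum_{j>n-\ell}h_j,\qquad \ell=\lfloor\rho/(\rho-1)\rfloor\le n,$$
which follows from (11) and the monotonicity of $D$.

Table 1. Worst-case burn-in for a start in the atom

| State | $p$ | $M$ | $r$ | $\rho$ | $w$ | $n_{\rm stat}(0.01)$ | $n_{\rm stat}(0.001)$ |
|---|---|---|---|---|---|---|---|
| third | 0.1 | 0.0268 | 1.04 | 1.0291 | 0.334 | 123–157 | 203–237 |
| seventh | 0.2 | 0.0793 | 1.0438 | 1.0299 | 0.342 | 120–154 | 198–232 |

No valid rule based only on $p$, $M$ and $r$ can go below the lower ends. Note also that $\rho<r$, so the rate seen at the atom need not be the rate of the chain.

These numbers are not directly comparable with the tables of Romaniuk (2007). Those use another starting point, another normalization and additional information, which can justify a shorter burn-in for a particular chain.

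## 5. Concluding remarks

An upper bound on the return probabilities of one atom, together with its stationary mass, controls the whole law of a chain started in that atom. For log-convex envelopes the worst case is described by the tail of the geometric sum (6). The description holds within a factor of 7 at each time. If the envelope is also summable, it is exact for the error summed from any time onwards.

Some questions remain open. For $M>1-p$ and fixed $p$ we have only upper and lower bounds on the optimal rate, and the constants $e$ and 7 are not claimed to be best possible. The optimality statements concern a start in the atom and allow non-reversible chains; smaller classes may admit better bounds. Finally, (5) is an assumption about all $n$, and fitting it to a finite simulation does not prove it.
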